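# Lower Bounds on the Number of Parameter Reductions in Quadratic Penalty Algorithms for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinar's dual penalty algorithm solves a linear program with $m$ equations and $n$ nonnegative variables by minimizing a quadratic penalty function for finitely many decreasing parameter values. Each new value is chosen from the kinks predicted by linear extrapolation, so one reduction can skip many pieces of the solution path. We count the reductions when the initial parameter is prescribed and every penalty problem is solved exactly. For fixed $m\ge2$, the worst case of Pinar's median rule on primal nondegenerate programs is $\Theta(n^m)$. No other choice among the kinks gives a bound polynomial in $m$ and $n$. For every even $m$ and every $p$, one program with $n=5m/2$ forces $2^{m-1}$ reductions on all rules that never go more than a factor $p$ below the smallest predicted kink. The examples contain very long numbers. For the median rule on nondegenerate programs, we show that this is unavoidable.

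**Key Words.** Quadratic penalty functions, linear programming, piecewise-linear paths, worst-case complexity.

## 1. Introduction

In Ref. 1, Pinar gave a finite penalty algorithm for linear programming, building on Madsen et al. (Ref. 2) and Mangasarian (Ref. 3). It addresses the problems

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad \max\{b^Ty: r(y)\le0\},$$

where $A$ is an $m\times n$ matrix of rank $m$ with columns $a_i$, and $r(y)=A^Ty-c$. Our $y$ and $r$ are the negatives of those in Ref. 1. Both problems are assumed feasible. The algorithm minimizes

$$H(y,t)=\tfrac12\|r(y)_+\|^2-t\,b^Ty$$

for decreasing values of $t>0$. Here, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

The minimizers lie on piecewise-linear paths. The distinctive feature of the algorithm is the way in which it reduces $t$. It extrapolates the current piece to $t=0$ and finds the kinks, that is, the parameter values at which residuals are predicted to change sign. In its main case, it then passes about half of them. Theorem 3.3 of Ref. 1 shows that finitely many reductions suffice, and Table 1 there reports between 3 and 24. We ask how far this finiteness theorem can be strengthened, and obtain two answers.

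(i) No rule guided by the kinks has a bound polynomial in $m$ and $n$. Given $k\ge1$, $N\ge2$, and $p\ge2$, there is a program with $m=2k$ and $n=k(N+1)$ that requires $\lfloor N^k/2\rfloor$ reductions under every rule that never goes more than a factor $p$ below the smallest kink (Theorem 3.1).

(ii) For fixed $m\ge2$, every rule that leaves a fixed fraction of the kinks unpassed can require $\Omega(n^m)$ reductions (Theorem 4.1). For Pinar's rule on nondegenerate programs, this order is exact (Corollary 4.1).

In both results, the arithmetic is exact and the initial parameter is prescribed in advance. Minimizations of $H$ are free of charge, so the bounds hold whatever method is used for them.

Exponentially long paths are known in parametric linear programming (Ref. 5), for support vector machines (Ref. 7), and for the lasso (Ref. 8). Amenta and Ziegler (Ref. 6) obtained shadows with $\Theta(n^{\lfloor m/2\rfloor})$ vertices in fixed dimension $m$. These results restrict methods that visit every piece, whereas the algorithm of Ref. 1 skips pieces. In fact, on nondegenerate programs its number of reductions is polynomial in the bit length of the input, however long the path is (Proposition 2.1). González-Sanz and Nutz (Ref. 4) determine, for bounded feasible sets, the threshold at which the primal path becomes constant. They do not count the reductions needed to reach it.

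The closest precedent is the lower bound of Allamigeon et al. (Ref. 9) for log-barrier methods. We borrow from it the idea of spreading the turns of a path over exponentially many scales of the parameter. That idea alone does not suffice here, because a single extrapolation may reveal a kink many scales ahead. Our examples therefore control the predicted kinks as well as the actual ones. Section 3 uses a variant of the folding of polygons due to Ben-Tal and Nemirovski (Ref. 10); see also Ref. 11. Section 4 composes sawtooth functions, as in Telgarsky (Ref. 12).

## 2. Dual Penalty Algorithm

**2.1. Predicted Kinks.** Let $y_t$ minimize $H(\cdot,t)$. Equivalently,

$$A\,r(y_t)_+=tb.$$

The vector $x_t=r(y_t)_+/t$ is feasible in (P) and does not depend on the choice of minimizer (Ref. 1, Section 2.1). The *active set* is $I=\{i:r_i(y_t)\ge0\}$. The algorithm solves $A_IA_I^Td=b$ and forms the line

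$$y(\tau)=y_t-(t-\tau)d,\qquad \hat y=y(0).$$

This line satisfies

$$A_I\,r_I(y(\tau))=\tau b. \tag{1}$$

An index $i$ *changes* if exactly one of the inequalities $r_i(y_t)\ge0$ and $r_i(\hat y)\ge0$ holds. Its *kink* is the zero of $r_i(y(\tau))$, which lies in $[0,t]$. Kinks are counted once for each changing index.

By (1), $A_Ir_I(\hat y)=0$. Hence, the duality gap is

$$c^Tx_t-b^T\hat y=-x_t^Tr(\hat y)=-\|r_I(\hat y)\|^2/t.$$

If $\hat y$ is feasible, weak duality makes the gap zero, and the algorithm stops with an optimal pair. Otherwise, it reduces $t$.

In the latter event, there is a positive kink. If $r_I(\hat y)=0$, any constraint violated by $\hat y$ provides one. If $r_I(\hat y)\ne0$, take a feasible $y$. Then $r_I(y)^Tr_I(\hat y)=\|r_I(\hat y)\|^2>0$, so $r_i(\hat y)<0$ for some $i\in I$.

**2.2. Reduction Rules.** Let $t'\in(0,t)$ denote the next parameter. The rule in Section 3.2 of Ref. 1, which we call the *median rule*, has two cases.

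*Case 1.* The gap is zero. Then, $t'$ is the largest kink.

*Case 2.* The gap is not zero. Then, $t'=\min\{0.9t,\bar\tau\}$, where $\bar\tau>0$ is an approximate median of the kinks.

Ref. 1 finds $\bar\tau$ by bisection and leaves the tolerance open. We require only that at least one kink be $\ge\bar\tau$ and that at least one third of the kinks be $\le\bar\tau$. The lower bounds apply to the following wider classes.

**Definition 2.1.** Let $p\ge2$ be an integer. A rule is *$p$-guided* if, at every reduction, at least one kink is $\le pt'$. It is *$p$-balanced* if, at every reduction, at least a fraction $1/p$ of the kinks is $\le pt'$.

Every $p$-balanced rule is $p$-guided, and the median rule is 3-balanced. Subject to the definition, a rule may use all the data and the entire history.

Multiplying $b$ by a positive constant only rescales $t$ and the kinks. Thus, an example for one initial value $t^0$ yields an example for any prescribed $t^0$. Adding zero columns of cost 1 to (P) has no effect on the algorithm.

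**2.3. Upper Bounds.** We call (P) *nondegenerate* if $b$ is not in the span of fewer than $m$ columns of $A$. The columns in the support of $x_t$ then span $\mathbb R^m$, so $y_t$ and $d$ are unique.

**Proposition 2.1.** Let (P) be nondegenerate.

(a) The median rule makes at most $2\sum_{i=0}^m\binom ni$ reductions.

(b) If the data are integers of absolute value at most $U$, it makes $O(m\log(2nU)+\log(2+t^0))$ reductions.

**Proof.** (a) By (1), the active set $I$ determines the line $y(\tau)$. The same active set cannot occur at a parameter below the largest kink, and $t'$ is at most that kink. Hence, each active set occurs at most twice.

After a sufficiently small positive constant is added to all residuals, each active set becomes the sign pattern of an open cell in an arrangement of at most $n$ hyperplanes. There are at most $\sum_{i=0}^m\binom ni$ such cells (Ref. 13).

(b) After a reduction in Case 1, the new minimizer is $y(t')$. Its active set contains $I$ and an index $j$ with $r_j(\hat y)>0$. Since $\hat y$ is the only solution of $r_I(y)=0$, the next gap is not zero. Thus, any two successive reductions multiply $t$ by at most 0.9.

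Let $D=\det(A_IA_I^T)$. A positive kink equals $|Dr_i(\hat y)|/|Da_i^Td|$. By Cramer's rule, the numerator is a nonzero integer and the denominator is at most $(mnU^2)^m$. Therefore, the algorithm stops once $t<(mnU^2)^{-m}$. □

## 3. Lower Bound for Guided Rules

We first lift a polygon inscribed in a parabola. The line through any edge of the lift will meet all the remaining constraints before the coordinate $\sigma$ has decreased by more than a fixed factor. We then make the penalty path follow these edges with $\sigma\approx t$.

**3.1. A Folded Polygon.** Fix integers $k\ge1$, $N\ge2$, and $q\ge2$. For $z\in\mathbb R^2$ and real $\theta$, let

$$L_\theta(z)=q^{2\theta}z^{(1)}+q^{-2\theta}z^{(2)}.$$

The $2k$ variables are $\sigma,\xi\in\mathbb R$ and $z_1,\dots,z_{k-1}\in\mathbb R^2$. Put $z_k=(1,\xi)$ and $K_j=N^{j-1}$, and let $\bar l\in\{0,1\}$ be the parity of $l$. Define $k(N+1)-1$ affine functions, called *slacks*:

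$$s_{1l}=L_{l+1/2}(z_1)-\sigma,\qquad 0\le l\le N-1,$$

$$s_{jl}=L_{lK_j}(z_j)-L_{\bar lK_j}(z_{j-1}),\qquad 2\le j\le k,\quad 0\le l\le N.$$

For $j\ge2$, let $F_j:[0,N^j]\to[0,N^{j-1}]$ give the distance to the nearest even multiple of $K_j$. For an integer $i$ with $0\le i<N^k$, put

$$\theta_k=i+\tfrac12,\qquad \theta_{j-1}=F_j(\theta_j),\qquad l_j=\lfloor\theta_j/K_j\rfloor.$$

Each $\theta_j$ is an odd multiple of $1/2$. Let $B_i$ consist of the index $(1,l_1)$ and the indices $(j,l_j)$, $(j,l_j+1)$ for $2\le j\le k$. Thus, $|B_i|=2k-1$. Finally, for $0\le i\le N^k$, let

$$\kappa_i=q^{2i+1},\qquad \sigma_i=q^{2i+1}+q^{2i-1}.$$

**Lemma 3.1.** Let $0\le i<N^k$.

(a) There are numbers $\pi_{i\nu}>0$, $\nu\in B_i$, such that, identically,

$$\sum_{\nu\in B_i}\pi_{i\nu}s_\nu=\kappa_i+\xi/\kappa_i-\sigma. \tag{2}$$

(b) The functions $\sigma$ and $s_\nu$, $\nu\in B_i$, are affine coordinates on $\mathbb R^{2k}$. Let $E_i(\tau)$ be the point where $\sigma=\tau$ and these slacks vanish. For $\nu\notin B_i$, the function $s_\nu(E_i(\tau))$ is positive on $(\sigma_i,\sigma_{i+1})$. It has exactly one zero, and this zero exceeds $\kappa_i$.

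(c) If $i>0$, then $E_{i-1}(\sigma_i)=E_i(\sigma_i)$. The slacks vanishing at this point are those of $B_{i-1}\cup B_i$. There are $2k$ of them, and their gradients are independent. If $i=N^k-1$, only the slacks of $B_i$ vanish at $E_i(\sigma_{i+1})$.

(d) All slacks are nonnegative at $E_0(0)$.

**Proof.** For $j\ge2$, we have $0<\theta_{j-1}<K_j$. Hence,

$$L_{\theta_{j-1}}=\alpha L_0+\beta L_{K_j}$$

with $\alpha,\beta>0$. Such a relation remains valid when all three subscripts are translated or reflected. Therefore,

$$L_{\theta_j}(z_j)-L_{\theta_{j-1}}(z_{j-1})=\alpha s_{jl'}+\beta s_{jl''},$$

where $l'$ is the even and $l''$ the odd member of $\{l_j,l_j+1\}$. Summing over $j$ and adding $s_{1l_1}$ gives (2).

The two equations of $B_i$ at level $j\ge2$ determine $z_{j-1}$ from $z_j$, and the equation at level 1 determines $\sigma$. Their solution set is thus a line parametrized by $\xi$. By (2), it is also parametrized by $\sigma=\kappa_i+\xi/\kappa_i$.

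On the part of this line where $\xi>0$, write $\xi=q^{4\omega}$. Substitution shows that

$$z_j=\sqrt\xi\,(q^{-2\omega_j},q^{2\omega_j}),$$

where $\omega_k=\omega$ and

$$\omega_{j-1}=\begin{cases}\omega_j-l_jK_j,&l_j\text{ even},\\ (l_j+1)K_j-\omega_j,&l_j\text{ odd}.\end{cases}$$

Put $C(u)=q^{2u}+q^{-2u}$, and let $l^*\in\{l_j,l_j+1\}$ have the parity of $l$. Then,

$$s_{jl}=\sqrt\xi\,[C(lK_j-\omega_j)-C(l^*K_j-\omega_j)],\qquad j\ge2,$$

$$s_{1l}=\sqrt\xi\,[C(l+\tfrac12-\omega_1)-C(l_1+\tfrac12-\omega_1)].$$

The function $C$ is even and strictly increasing on $[0,\infty)$. A slack outside $B_i$ therefore vanishes exactly when $\omega_j=(l+l^*)K_j/2$ or, at level 1, when $\omega_1=(l+l_1+1)/2$. Since $\omega_j=\pm\omega+\text{const}$, the slack has exactly one zero with $\xi>0$, that is, with $\sigma>\kappa_i$. Being affine, it has no other zero.

The interval $\sigma_i\le\sigma\le\sigma_{i+1}$ corresponds to $i\le\omega\le i+1$. There, $\omega_{j-1}=F_j(\omega_j)$ and $\omega_j\in[l_jK_j,(l_j+1)K_j]$, so all slacks are nonnegative. A slack of level $j$ outside $B_i$ vanishes if and only if $\omega_j$ is a multiple of $K_j$ other than $0$ and $N^j$. In that event, exactly one vanishes.

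Since $\omega_j\equiv\pm\omega\pmod{N^j}$, this condition says that $\omega$ is divisible by $N^{j-1}$ but not by $N^j$. It holds for exactly one $j$ if $\omega\in\{1,\dots,N^k-1\}$, and for no $j$ otherwise. This proves (b) and the counts in (c).

The maps $F_j$ do not depend on $i$, so consecutive segments meet as claimed. By (2), their lines differ, so $B_{i-1}\ne B_i$. The gradients are independent because the additional slack is not constant on $E_i$. This proves (c).

For $i=0$, all $\omega_j$ equal $\omega$, and every zero found above has $\omega\ge1$. Hence, the slacks outside $B_0$ are positive at $E_0(\tau)$ for all $\tau<\sigma_1$. This proves (d). □

**3.2. Kinks of the Penalty Path.** For a small rational $\varepsilon>0$, take (D) to be

$$\max\ \varepsilon^2\sigma-\varepsilon^3\xi\qquad\text{s.t.}\qquad r_0=\varepsilon\sigma\le0,\qquad r_\nu=-s_\nu\le0\ \text{ for all }\nu. \tag{3}$$

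Here, $m=2k$ and $n=k(N+1)$. By Lemma 3.1, $A$ has rank $m$ and (3) is feasible. Let $e_\sigma,e_\xi$ be the unit vectors of $\sigma,\xi$. Differentiating (2) gives

$$\sum_{\nu\in B_i}\pi_{i\nu}a_\nu=e_\sigma-e_\xi/\kappa_i, \tag{4}$$

and hence

$$b=\varepsilon(1-\varepsilon\kappa_i)a_0+\varepsilon^3\kappa_i\sum_{\nu\in B_i}\pi_{i\nu}a_\nu. \tag{5}$$

Thus, (P) is feasible for small $\varepsilon$.

**Lemma 3.2.** The following holds for all sufficiently small $\varepsilon$. For every $t\in[\sigma_2,\sigma_{N^k}]$ and every minimizer $y_t$, the point $\hat y$ is infeasible and every kink exceeds $t/(q^2+1)$.

**Proof.** Otherwise, there is a sequence of counterexamples with $\varepsilon\to0$. Passing to a subsequence, we may assume that the active set $I$ is fixed, that $t\in[\sigma_i,\sigma_{i+1}]$ for a fixed $i$, and that $t\to t^*$.

We first locate $y_t$. All slacks are nonnegative at $E_i(t)$. Eliminating $\xi$ by (2), the inequality $H(y_t,t)\le H(E_i(t),t)$ implies that, at $y_t$,

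$$\Big[\tfrac12(\sigma_+-t)^2+t\sigma_-+\varepsilon t\kappa_i(\sigma-t)\Big]+\sum_{\nu\in B_i}\Big[\varepsilon t\kappa_i\pi_{i\nu}s_\nu+\frac{(s_\nu)_-^2}{2\varepsilon^2}\Big]\le0.$$

Every bracket is bounded below by $-O(\varepsilon^2)$, and so it is also bounded above by $O(\varepsilon^2)$. It follows that $\sigma-t=O(\varepsilon)$ and $s_\nu=O(\varepsilon)$ for $\nu\in B_i$. By Lemma 3.1(b), $y_t\to E_i(t^*)$.

Let $V$ index the slacks vanishing at $E_i(t^*)$. Then, $0\in I\subseteq\{0\}\cup V$, and the optimality condition reads

$$\sum_{\nu\in V}r_\nu(y_t)_+\,a_\nu=\varepsilon^2(t-\sigma)e_\sigma-\varepsilon^3t\,e_\xi\ne0.$$

The vectors $a_\nu$, $\nu\in V$, are independent. Suppose first that $V=B_i$. Then $e_\sigma$ is not in their span, so by (4) the coefficient vector on the left is a positive multiple of $\pi_i$. Suppose next that $V=B_{j-1}\cup B_j$. By (4), the coefficient vector is a combination of $\pi_{j-1}$ and $\pi_j$. Each of $B_{j-1},B_j$ has an index absent from the other, so both weights are nonnegative. They are not both zero. Only two possibilities for $I$ remain.

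*Edge case:* $I=\{0\}\cup B_j$, where $t^*\in[\sigma_j,\sigma_{j+1}]$ and hence $j\ge1$. By (1) and (5), the point $y(\tau)$ has coordinates

$$\sigma=\tau(1-\varepsilon\kappa_j),\qquad s_\nu=-\tau\varepsilon^3\kappa_j\pi_{j\nu},\quad \nu\in B_j.$$

Thus, $\hat y=E_j(0)$, no active index changes, and the affine map $y(\cdot)$ converges to $E_j(\cdot)$. By Lemma 3.1(b), the zero of every inactive residual converges to a number greater than

$$\kappa_j=\sigma_{j+1}/(q^2+1)\ge t^*/(q^2+1).$$

Moreover, one slack vanishes at $E_j(\sigma_j)$ and is positive for larger $\tau$. It is negative at $\hat y$. Both assertions therefore hold for small $\varepsilon$.

*Vertex case:* $I=\{0\}\cup V$ with $|V|=2k$. Let $\sigma(\tau)$ be the $\sigma$-coordinate of $y(\tau)$. Equation (1) becomes

$$A_Vr_V(y(\tau))=\varepsilon^2\big[(\tau-\sigma(\tau))e_\sigma-\varepsilon\tau e_\xi\big].$$

Since $A_V$ is nonsingular, $y(\cdot)$ converges to the constant map with value $E_i(t^*)$. For small $\varepsilon$, it follows that $r_0(\hat y)>0$ and that no index outside $V$ changes.

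Put $f=A_V^{-1}e_\sigma$ and $g=A_V^{-1}e_\xi$. For $\nu\in V$,

$$r_\nu(y(\tau))=\varepsilon^2\big[(\tau-\sigma(\tau))f_\nu-\varepsilon\tau g_\nu\big].$$

If $f_\nu=0$, then $r_\nu(\hat y)=0$, and $\nu$ does not change. If $f_\nu\ne0$, the zero of this residual converges to $t^*$. Again both assertions hold for small $\varepsilon$, a contradiction. □

**Theorem 3.1.** Let $k\ge1$, $N\ge2$, and $p\ge2$ be integers, and let $t^0>0$ be rational. There is a solvable rational linear program with $m=2k$ and $n=k(N+1)$ on which every $p$-guided rule, started at $t^0$, makes at least $\lfloor N^k/2\rfloor$ reductions.

**Proof.** Choose $q$ with $q^2\ge2p$, and choose $\varepsilon$ by Lemma 3.2. By scaling $b$, it suffices to treat $t^0=\sigma_{N^k}$. While $t\ge\sigma_2$, the algorithm does not stop, and

$$t'>\frac{t}{p(q^2+1)}\ge\frac{t}{q^4}.$$

Since $\sigma_{i-2}=\sigma_i/q^4$, the parameter after $l$ reductions is at least $\sigma_{N^k-2l}\ge\sigma_2$ for $0\le l<\lfloor N^k/2\rfloor$. □

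Taking $N=4$ gives $2^{m-1}$ reductions with $n=5m/2$. The bound does not depend on $p$. Hence, $p$ may be any prescribed function of $m$, $n$, and the iteration number: apply the theorem to its largest value over the first $N^k$ iterations.

## 4. Exact Order for the Median Rule

For fixed even $m$, Theorem 3.1 gives the exponent $m/2$, while Proposition 2.1 gives $m$. We now close this gap for the median rule. The constraints of the next example form an almost regular grid, and the path crosses it so quickly that most predicted kinks are close to $t$.

**4.1. A Chain of Scalar Equations.** Fix integers $m,N,p\ge2$. Let

$$\mu=2p(m+1),\qquad T_m=(1+1/\mu)^{\mu N},\qquad T_j=(2T_{j+1}-1)^N\quad(j<m).$$

Then, every $T_j$ is at least 4, and

$$\log_2T_1\ge N^m. \tag{6}$$

Put $n_j=2N$ for $j<m$, and $n_m=\mu(N+2)$. We define continuous functions $\varphi_j,\psi_j$ that vanish on $(-\infty,0]$, are linear between consecutive integers, and are linear on $[n_j,\infty)$.

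For $j<m$, write $T=T_{j+1}$. Let $\varphi_j(z)=\psi_j(z)=z$ on $[0,1]$. For $0\le i<N$ and $z\in[2i+1,2i+3]$, let

$$\varphi_j(z)=(2T-1)^i\,[1+(T-1)(z-2i-1)],$$

$$\psi_j(z)=T-(T-1)\,|z-2i-2|.$$

For the last level, let $\psi_m=0$, let $\varphi_m(z)=z/\mu$ on $[0,\mu]$, and let

$$\varphi_m(l)=(1+1/\mu)^{l-\mu},\qquad l=\mu,\dots,n_m+1.$$

Each $\varphi_j$ is convex and strictly increasing on $[0,\infty)$. It maps $J_j$ onto $[1,T_j]$, where $J_j=[1,2N+1]$ for $j<m$ and $J_m=[\mu,\mu(N+1)]$. For $j<m$, the sawtooth $\psi_j$ maps $J_j$ onto $[1,T_{j+1}]$. Consequently, for $t\in[2,T_1]$, the equations

$$\varphi_1(y_1)=t,\qquad \varphi_{j+1}(y_{j+1})=\psi_j(y_j),\quad j<m, \tag{7}$$

have a unique solution $Y(t)$, and $Y_j(t)\in J_j$.

**Lemma 4.1.** Let $t\in[2,T_1]$ and $y=Y(t)$. For each $j$, choose $l_j\in\{0,\dots,n_j\}$ with $y_j\in[l_j,l_j+1]$, and let $\varphi_j',\psi_j'$ be the slopes on this interval. Define $w$ by

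$$\varphi_1'w_1=t,\qquad \varphi_{j+1}'w_{j+1}=\psi_j'w_j,\quad j<m.$$

Then, $|w_m|\ge\mu$ and $y_1-w_1>0$.

**Proof.** Let $j<m$ and $T=T_{j+1}$. On $[2i+1,2i+3]$, we have $|\psi_j'|=T-1$ and $\psi_j(z)\le1+(T-1)(z-2i-1)$. Hence,

$$|\psi_j'|/\psi_j(y_j)\ge\varphi_j'/\varphi_j(y_j).$$

This also holds if $l_j=0$, since both sides then equal 1. By (7), the quantity $\varphi_j'|w_j|/\varphi_j(y_j)$ is therefore nondecreasing in $j$. It equals 1 for $j=1$. Since $\varphi_m'\le\varphi_m(y_m)/\mu$, we obtain $|w_m|\ge\mu$.

Finally, $t\ge2$ gives $y_1>1$. Thus, for some $i\ge0$,

$$y_1-w_1=2i+1-1/(T_2-1)>0.\qquad\square$$

**4.2. Realization by a Linear Program.** Write

$$\varphi_j(z)=\sum_{l=0}^{n_j}f_{jl}(z-l)_+,\qquad \psi_j(z)=\sum_{l=0}^{n_j}g_{jl}(z-l)_+.$$

Convexity gives $f_{jl}\ge0$. For a small rational $\eta>0$, let $f^\eta_{jl}\in[f_{jl}+\eta,f_{jl}+2\eta]$ be the square of a rational number. For $1\le j\le m$ and $0\le l\le n_j$, define

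$$\rho_{jl}(y)=y_j-\eta^2\frac{g_{jl}}{f^\eta_{jl}}\,y_{j+1}-l,\qquad r_{jl}(y)=\eta^{j-1}\sqrt{f^\eta_{jl}}\;\rho_{jl}(y).$$

The term in $y_{j+1}$ is absent for $j=m$, and its coefficient is $O(\eta)$ otherwise. These residuals define $A$ and $c$. The columns $(j,0)$ show that $A$ has rank $m$, and $y=0$ is feasible in (D). The number of constraints is

$$(m-1)(2N+1)+\mu(N+2)+1\le8pmN. \tag{8}$$

Let $b_j=\eta^{2(j-1)}\tilde b_j$, where $\tilde b$ is rational and within distance $\eta$ of the first unit vector $e_1$. By avoiding finitely many hyperplanes, we choose $\tilde b$ so that (P) is nondegenerate.

Dividing row $j$ of $A\,r(y)_+=tb$ by $\eta^{2(j-1)}$ gives $G^\eta(y)=t\tilde b$, where

$$G_j^\eta(y)=\sum_lf^\eta_{jl}\,\rho_{jl}(y)_+-\sum_lg_{j-1,l}\,\rho_{j-1,l}(y)_+. \tag{9}$$

The second sum is absent for $j=1$. On bounded sets, $G^\eta=G^0+O(\eta)$, where $G^0(y)=te_1$ is the system (7).

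**Lemma 4.2.** For small $\eta$, (P) is feasible, and $y_t=Y(t)+O(\eta)$ uniformly for $t\in[2,T_1]$.

**Proof.** Modify $G^0$ by continuing each $\varphi_j$ linearly from $[0,1]$ to the negative axis. The resulting map $\tilde G$ is triangular, with diagonal slopes bounded away from zero. It is therefore a homeomorphism of $\mathbb R^m$ with a Lipschitz inverse. Since $Y_j(t)\ge1$, it agrees with $G^0$ on the closed ball of radius $1/2$ about $Y(t)$. The continuous map

$$y\mapsto\tilde G^{-1}\big(t\tilde b+G^0(y)-G^\eta(y)\big)$$

sends this ball into a concentric ball of radius $O(\eta)$, uniformly in $t$. By Brouwer's theorem, it has a fixed point, which satisfies $G^\eta(y)=t\tilde b$. This point minimizes $H(\cdot,t)$ and yields a feasible $x_t$. By nondegeneracy, it is the only minimizer. □

**4.3. Counting the Kinks.**

**Lemma 4.3.** The following holds for all sufficiently small $\eta$. For every $t\in[2,T_1]$, the point $\hat y$ is infeasible, and the fraction of kinks that are $\le t/(2p)$ is less than $1/p$.

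**Proof.** Suppose that there is a sequence of counterexamples with $\eta\to0$. We may assume that $t\to t^*$ and that the active set $I$ is fixed. By Lemma 4.2, $y_t\to y^*=Y(t^*)$.

The set $I$ contains $(j,l)$ if $l<y_j^*$ and omits it if $l>y_j^*$. Its indices at level $j$ are therefore $0,\dots,l_j$, where $y_j^*\in[l_j,l_j+1]$. After the row scaling used in (9), the matrix $A_IA_I^T$ converges to the lower bidiagonal matrix with diagonal entries $\varphi_j'>0$ and subdiagonal entries $-\psi_j'$. Hence, $td$ converges to the vector $w$ of Lemma 4.1 at $t^*$. Uniformly for $\lambda\in[0,1]$,

$$\rho_{jl}\big(y((1-\lambda)t)\big)\to y_j^*-\lambda w_j-l. \tag{10}$$

In particular, $\rho_{10}(\hat y)\to y_1^*-w_1>0$, so $\hat y$ is eventually infeasible.

Put $u_j=y_j^*-(1-1/(2p))w_j$. Among the integers $0,\dots,n_j$, let $\alpha_j$ count those strictly between $y_j^*$ and $u_j$. Let $\beta_j$ count those in the closed interval with ends $u_j$ and $y_j^*-w_j$. Write $\alpha=\sum_j\alpha_j$ and $\beta=\sum_j\beta_j$. By (10), eventually at least $\alpha$ kinks exceed $t/(2p)$, and at most $\beta$ kinks do not. It suffices to prove that $(p-1)\beta<\alpha$.

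The closed interval has length $|w_j|/(2p)$, so

$$\beta_j\le|w_j|/(2p)+1.$$

Suppose that $\beta_j>0$. Since $0\le y_j^*\le n_j+1$, every integer strictly between $y_j^*$ and $u_j$ then belongs to $\{0,\dots,n_j\}$. Thus,

$$\alpha_j\ge(2p-1)|w_j|/(2p)-1.$$

Whether or not $\beta_j>0$, it follows that $\beta_j\le(\alpha_j+1)/(2p-1)+1$. Summation gives

$$(p-1)\beta<\alpha/2+(p-\tfrac12)m. \tag{11}$$

By Lemma 4.1, $|u_m-y_m^*|\ge(2p-1)(m+1)$. Also, $y_m^*$ is at distance at least $\mu$ from both $0$ and $n_m$. Hence,

$$\alpha\ge\alpha_m\ge(2p-1)(m+1)-1\ge(2p-1)m.$$

Together with (11), this gives $(p-1)\beta<\alpha$, a contradiction. □

**Theorem 4.1.** Let $m,p\ge2$ and $n\ge16pm$ be integers, and let $t^0>0$ be rational. There is a solvable, nondegenerate, rational linear program with $m$ equations and $n$ variables on which every $p$-balanced rule, started at $t^0$, makes more than

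$$\frac{\lfloor n/(8pm)\rfloor^m-1}{\log_2(2p^2)}$$

reductions.

**Proof.** Use the program of Section 4.2 with $N=\lfloor n/(8pm)\rfloor$ and with $\eta$ given by Lemma 4.3. By (8), it can be padded to $n$ columns. By scaling $b$, it suffices to treat $t^0=T_1$.

While $t\ge2$, the algorithm does not stop. Furthermore, a $p$-balanced rule must have $pt'>t/(2p)$, that is, $t'>t/(2p^2)$. By (6), more than $(N^m-1)/\log_2(2p^2)$ reductions are needed to bring $t$ below 2. □

Taking $p=3$ and using Proposition 2.1(a), we obtain the following corollary.

**Corollary 4.1.** Fix $m\ge2$ and a rational $t^0>0$. The largest number of reductions made by the median rule on a solvable, nondegenerate linear program with $m$ equations and $n$ variables is $\Theta(n^m)$.

## 5. Relation to Interior-Point Methods

Log-barrier methods take polynomially many iterations in the bit length of the data, but not in the dimensions alone (Ref. 9). Proposition 2.1(b) and Theorem 4.1 give the same picture for the reductions of the median rule on nondegenerate programs. This is so although a reduction need not stay in any neighborhood of the path and is followed by an exact minimization. In particular, no improvement of the inner Newton method can make the algorithm of Section 3 of Ref. 1 strongly polynomial from a prescribed $t^0$. By Theorem 3.1, neither can another choice among the kinks.

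The lower bounds do not cover an initial parameter computed from the data, such as the heuristic in Section 4.1 of Ref. 1. Some restriction on the choice of parameters is necessary: on nondegenerate integer programs, any $t<(mnU^2)^{-m}$ gives immediate termination. We have not determined whether, for fixed $m$, some guided rule improves on the exponent $m$. For even $m$, Theorem 3.1 shows that none can do better than $m/2$.
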